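\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{mathpazo}

\newtheorem{prp}{Proposition}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\fctp}{\textrm{(FCTP)}}
\newcommand{\ip}{\textrm{(IP)}}

\title{The approximation threshold of fixed-charge transportation with bounded capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-charge transportation with nonnegative costs, demands that must be met, and integer supplies and demands of at most $B$. The standard LP relaxation is within a factor $B$ of the optimum, and Angulo and Van Vyve close this gap on trees with a formulation of size polynomial in $B$ and the number of nodes. We show that on general bipartite graphs the factor $B$ is best possible, for every fixed $B\geq 2$. For any $\varepsilon>0$, no polynomial-time algorithm achieves the factor $B-\varepsilon$ unless $\mathrm{NP}=\mathrm{ZPP}$. Without complexity assumptions, a cost-independent linear or semidefinite relaxation achieving this factor needs size $2^{\Omega(n)}$ on some graphs with $n$ nodes. The formulation that is exact on trees already has gap $B$ on a graph with one cycle.
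\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a bipartite graph with $n$ nodes, divided into a set $I$ of suppliers and a set $J$ of customers. Each node $i$ has a capacity $b_i\in\{1,\ldots,B\}$, which is its supply or its demand, and we write $a_{ij}:=\min\{b_i,b_j\}$. Given unit costs $p\geq 0$ and fixed costs $q\geq 0$, the fixed-charge transportation problem $\fctp$ is
\begin{eqnarray}
\nonumber \ip&\min& p^\top x+q^\top y\\
\label{sup}&\textrm{s.t.}& \sum_{j:\ (i,j)\in E}x_{ij}\leq b_i\quad i\in I\\
\label{dem}&& \sum_{i:\ (i,j)\in E}x_{ij}= b_j\quad j\in J\\
\label{ub}&& 0\leq x_{ij}\leq a_{ij}y_{ij}\quad (i,j)\in E\\
\label{bin}&& y_{ij}\in\{0,1\}\quad (i,j)\in E.
\end{eqnarray}
We denote by $S$ the feasible set, which we assume is nonempty, by $\opt$ the optimal value, and by $\lp$ the value of the linear relaxation. The rounding heuristic of Balinski \cite{balinski} has the following well-known guarantee.

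\begin{prp}\label{easy}
A solution of cost at most $B\cdot\lp$ can be found in polynomial time.
\end{prp}
\begin{proof}
In the linear relaxation we may take $y_{ij}=x_{ij}/a_{ij}$. This leaves a transportation problem with unit costs $p_{ij}+q_{ij}/a_{ij}$, which has an integral optimal solution $x$. Opening the edges in its support gives a solution of cost at most $(p+q)^\top x\leq B\cdot\lp$.
\end{proof}

Many ways of strengthening $\ip$ are known, among them flow covers \cite{prw}, path-modular inequalities \cite{vv}, column generation \cite{rbm} and binarization \cite{dgh}. Angulo and Van Vyve \cite{av} introduce a binary variable $z_{ijl}$ for each event $x_{ij}=l$ and convexify the constraints of each node separately in the $(x,y,z)$-space. We call the result the \emph{single-node closure}. It has a formulation of size polynomial in $n$ and $B$, and they prove that it is exact when $G$ is a tree. (Their proof has inequalities in \eqref{dem}; our model, which is the one in their experiments, corresponds to a face.) They also propose the closure for general graphs, and report large gains from the variables $z$ when $B$ is small. This raises the question of how much of the factor $B$ can be removed outside trees, by this or any other method.

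When capacities are unrestricted, fixed-charge flow is as hard to approximate as Label Cover \cite{eks,cckk}. For $\fctp$ itself, \cite{cll} gives a reduction from Directed Steiner Tree, together with constant-factor algorithms for special fixed costs. These results do not determine the best factor for a given $B$, and we know of no earlier work that does so for any $B\geq2$.

We show that in the worst case none of the factor $B$ can be removed. Fix $B\geq2$ and $\varepsilon>0$. In Section~\ref{layered} we construct instances whose cost changes by a factor close to $B$ with the solvability of a system of two-variable constraints. In Section~\ref{complexity} we deduce that $\opt$ cannot be approximated within $B-\varepsilon$ in polynomial time unless $\mathrm{NP}=\mathrm{ZPP}$ (Proposition~\ref{hard}). In Section~\ref{formulations} we show that the single-node closure has gap $B$ on a graph with six nodes and one cycle. We then exhibit graphs on which every cost-independent linear or semidefinite relaxation with gap $B-\varepsilon$ has size $2^{\Omega(n)}$ (Proposition~\ref{size}). On these graphs size $O(n)$ gives gap $B$, and size $2^{O(n)}$ gives the convex hull.

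The two main results rely, respectively, on the PCP theorem of Minzer and Zheng \cite{mz} and on a rank bound from a recent preprint of Pelleriti and Pokutta \cite{pp}. Both are stated where they are used. Our network is a many-layer variant of the Label Cover network of \cite{eks,cckk}, and our use of random sparse constraint graphs follows \cite{laek,lm}. The step that yields the exact constant is Proposition~\ref{sound}.

\section{Layered Instances}\label{layered}

\subsection{Construction}

A \emph{layered graph} $H=(U,F)$ has layers $U_0,\ldots,U_k$ of $N$ vertices each, with a $B$-regular bipartite graph between any two consecutive layers. Thus $|U|=(k+1)N$ and $|F|=kBN$. We write an edge as $e=(u,v)$, with $u$ in the lower layer.

A \emph{system} on $H$ consists of a finite alphabet $\Sigma$ and a relation $C_e\subseteq\Sigma\times\Sigma$ for each $e\in F$. For $W\subseteq U$, an assignment $\sigma:W\to\Sigma$ \emph{satisfies} $e=(u,v)$ if $u,v\in W$ and $(\sigma_u,\sigma_v)\in C_e$. When $W=U$, we let $\viol(\sigma)$ be the number of edges not satisfied. The system is \emph{$\gamma$-sparse} if, for every $W\subseteq U$, every assignment on $W$ satisfies at most $|W|+\gamma N$ edges.

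From a system we build an acyclic network with node capacities. A \emph{label} is a pair $(u,\alpha)\in U\times\Sigma$.
\begin{itemize}
\item Each label has an entry node and an exit node, both of capacity $B$. An arc of fixed cost 1 leads from the entry to the exit.
\item Each $u\in U_0$ has a source of supply $B$, with arcs to the entries of all labels $(u,\alpha)$. Each $u\in U_k$ has a sink of demand $B$, with arcs from the exits of all labels $(u,\alpha)$.
\item For each $e=(u,v)\in F$ and $\alpha\in\Sigma$ there are two nodes $(e,u,\alpha)$ and $(e,v,\alpha)$ of capacity 1, called \emph{ports}. One arc leads from the exit of $(u,\alpha)$ to $(e,u,\alpha)$, and one from $(e,v,\alpha)$ to the entry of $(v,\alpha)$.
\item For each $e=(u,v)\in F$ and $\alpha,\beta\in\Sigma$, a path of $k+1$ arcs leads from $(e,u,\alpha)$ to $(e,v,\beta)$ through new nodes of capacity 1. If $(\alpha,\beta)\notin C_e$, each of its arcs has fixed cost 1.
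\end{itemize}
All other costs are zero.

We turn the network into an instance of $\fctp$ by the usual node splitting. Sources become suppliers and sinks become customers. Any other node $i$ becomes a customer $i^-$ and a supplier $i^+$, both with the capacity $b_i$ of $i$, joined by an edge of cost zero. Arcs leaving $i$ are attached to $i^+$ and arcs entering $i$ to $i^-$. Total supply equals total demand, so \eqref{sup} always holds with equality, and the inflow and outflow of $i$ both equal $b_i-x_{i^+i^-}$. The feasible vectors $x$ therefore correspond to the feasible flows in the network.

The resulting graph $G$ and capacities $b\in\{1,B\}^V$ depend only on $H$ and $\Sigma$. The relations enter only through $q\in\{0,1\}^E$. For fixed $B$, $k$ and $\Sigma$, the graph $G$ has bounded degree and $\Theta(N)$ nodes.

An assignment $\sigma:U\to\Sigma$ defines a solution $(x^\sigma,y^\sigma)\in S$. It sends $B$ units through each label $(u,\sigma_u)$, sends one unit from $(u,\sigma_u)$ to $(v,\sigma_v)$ for each $(u,v)\in F$, and opens the edges that carry flow. This solution does not depend on the relations, and
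\begin{equation}\label{honest}
q^\top y^\sigma=(k+1)\bigl(N+\viol(\sigma)\bigr).
\end{equation}

\subsection{Sparse systems}

We now show that for a sparse system almost every unit of flow must pay for its own label in almost every layer. The difficulty is that flow can concentrate on a small part of $H$ and open many labels at the same vertex. The standard remedy of keeping one random label per vertex loses a factor that depends on the number of labels, and we cannot afford any constant loss. Instead we extract a very small part of the flow that has one label per vertex and still has more edges than vertices.

\begin{prp}\label{sound}
Let $B,h\geq2$ be integers and let $k=h^3-1$. There are an integer $g$ and a number $\gamma>0$ with $1/\gamma$ integral, depending only on $B$ and $h$, such that every $\gamma$-sparse system on a layered graph of girth at least $g$ gives an instance with
$$\opt\geq\left(1-\frac4h\right)B(k+1)N.$$
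\end{prp}
\begin{proof}
Let $T:=(k+1)B^{k+1}$. Choose an odd integer $\ell=2r+1\geq3$ so large that
\begin{equation}\label{ell}
16h^{-r-2}+128(\ell+1)^2Th^{-\ell}\leq\frac12,
\end{equation}
and set $g:=(2\ell+1)k+1$ and $\gamma:=h^{-2\ell-1}$.

\emph{Routes.} For fixed $y$ the flow polytope is integral, so some optimal flow is integral. Decompose it into $BN$ unit paths from sources to sinks, called \emph{routes}. A route follows a path of $H$ from $U_0$ to $U_k$ and has one label at each of its $k+1$ vertices. Since ports have capacity 1,
\begin{itemize}
\item[$(*)$] two distinct routes that use the same edge of $H$ have different labels at each of its two ends.
\end{itemize}
Two routes \emph{conflict} if they visit a common vertex of $H$ with different labels. A vertex can be reached from at most $B^k$ vertices of $U_0$, each of which starts $B$ routes. Hence a route conflicts with at most $T$ others.

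A route is \emph{good} if its labels satisfy all $k$ of its edges. Any other route uses at least $k+1$ arcs of cost 1 between two ports, and shares them with no other route. Let $n_\lambda$ be the number of good routes through the label $\lambda$. Charging the good routes only for their labels, we obtain
\begin{equation}\label{savings}
\opt\geq(k+1)BN-\sum_{\lambda:\ n_\lambda\geq1}(n_\lambda-1).
\end{equation}

Define a multigraph $\Gamma$ whose vertices are the good routes. For each label $\lambda$, choose $\lfloor n_\lambda/2\rfloor$ disjoint pairs of good routes through $\lambda$, and join each pair by an edge \emph{marked} $\lambda$. The edges at a route have distinct marks, so $\Gamma$ has maximum degree at most $k+1=h^3$. The sum in \eqref{savings} is at most $2|E(\Gamma)|$. It therefore suffices to prove $|E(\Gamma)|\leq2h^2BN$.

\emph{Short walks.} Call a walk \emph{reduced} if consecutive edges are distinct. We claim that if $P_0,\ldots,P_t$ is a reduced walk in $\Gamma$ with $1\leq t\leq2\ell$, then $P_0$ and $P_t$ are distinct and do not conflict.

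Let $\lambda_i$ be the mark of the edge from $P_{i-1}$ to $P_i$, so that $\lambda_i\neq\lambda_{i+1}$ for $1\leq i<t$. If $P_0=P_t$, let $\lambda_0=\lambda_{t+1}$ be a label of $P_0$ other than $\lambda_1$. If $P_0$ and $P_t$ conflict, let $\lambda_0\neq\lambda_{t+1}$ be their respective labels at a common vertex. In both cases, walk in $H$ along $P_i$ from the vertex of $\lambda_i$ to the vertex of $\lambda_{i+1}$, for $i=0,\ldots,t$.

This walk is closed and has length at most $(2\ell+1)k<g$. Its length is positive, because $\lambda_0,\ldots,\lambda_{t+1}$ are not all equal. Only its first and last segments can be empty. Two consecutive segments lie on distinct routes and meet at a common label, so by $(*)$ the walk is reduced. It thus contains a cycle of $H$ shorter than $g$, a contradiction. This proves the claim.

In particular, $\Gamma$ has no cycle of length at most $2\ell$, and conflicting routes are at distance greater than $2\ell$ in $\Gamma$.

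\emph{Selection.} Suppose that $|E(\Gamma)|>2h^2BN$. Repeatedly delete routes of degree at most $h^2$. This removes at most $h^2BN$ edges. The remaining graph $\Gamma'$ has minimum degree at least $h^2+1$ and more than $h^2BN$ edges, and hence has $N'>N/h$ vertices.

A \emph{link} is a path with $\ell$ edges in $\Gamma'$. Every reduced walk of length $\ell$ is a path, so there are at least $N'h^{2\ell}/2$ links. Two distinct links do not have the same pair of ends, and a route lies on at most $(\ell+1)h^{3\ell}$ links. A link $L'\neq L$ \emph{blocks} $L$ if
\begin{itemize}
\item[(a)] $L'$ contains the middle edge of $L$, or
\item[(b)] a route of $L'$ conflicts with a route of $L$.
\end{itemize}
At most $2(\ell+1)^2Th^{3\ell}$ links block $L$. Consider one, $L'$, that shares an end with $L$. By the claim, (b) fails and $L\cup L'$ is a tree. So (a) holds, and $L'$ begins with the first $r+1$ edges of $L$, counted from the common end. There are at most $2h^{3r}$ such links.

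Declare each vertex of $\Gamma'$ a \emph{seed} independently with probability $\pi:=8h^{-2\ell}$. A link is \emph{active} if both its ends are seeds, and it is \emph{kept} if it is active and no active link blocks it. Given that $L$ is active, the probability that it is not kept is at most
$$2h^{3r}\pi+2(\ell+1)^2Th^{3\ell}\pi^2,$$
which is the left-hand side of \eqref{ell}. The expected number of kept links minus the expected number of seeds is therefore at least
$$\frac{N'h^{2\ell}}2\cdot\frac{\pi^2}2-\pi N'=\pi N'>\gamma N.$$
Fix an outcome in which the kept links outnumber the seeds by more than $\gamma N$.

\emph{The assignment.} Start from the seeds, with no edges, and add the kept links one at a time. When a link is added, its ends are present and its middle edge is new, so it brings more new edges than new vertices. Finally discard the isolated seeds. We obtain a subgraph $\Gamma''$ with $N''$ vertices and more than $N''+\gamma N$ edges.

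No two routes of $\Gamma''$ conflict. This follows from the claim if they lie on the same link, and from (b) otherwise. Their labels thus define an assignment on the set $W\subseteq U$ of vertices that they visit. By $(*)$ they use $kN''$ distinct edges of $H$, all of which are satisfied. A label that lies on $j\geq1$ of these routes marks at most $\lfloor j/2\rfloor\leq j-1$ edges of $\Gamma''$. Summing over these labels gives
$$|W|\leq(k+1)N''-|E(\Gamma'')|<kN''-\gamma N.$$
This contradicts $\gamma$-sparsity.
\end{proof}

\subsection{Parameters}\label{parameters}

For the rest of the paper, fix $B\geq2$ and $0<\varepsilon\leq1$. Choose an integer $h\geq5$ with
$$\left(1-\frac4h\right)B>(B-\varepsilon)\left(1+\frac1h\right).$$
Take $k$, $g$ and $\gamma$ from Proposition~\ref{sound}, and set
$$\eta:=\frac{\gamma}{2(k+2)},\qquad K:=\left(1+\frac1h\right)(k+1)N.$$
By \eqref{honest}, we have $\opt\leq K$ if some assignment violates at most $N/h$ edges. On the other hand,
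\begin{equation}\label{no}
\opt>(B-\varepsilon)K\quad\textrm{if $H$ has girth at least $g$ and the system is $\gamma$-sparse.}
\end{equation}

We also fix one layered graph $H_0=(U^0,F^0)$ of girth at least $g$. To obtain it, take a $2B$-regular graph of girth at least $g$ \cite{es}, and split its bipartite double cover into two $B$-regular spanning subgraphs. Use the two sides alternately as layers, and the two subgraphs alternately between them. A cycle of $H_0$ maps to a closed reduced walk in the original graph, so it has length at least $g$.

An \emph{$m$-lift} of $H_0$ has vertex set $U^0\times[m]$, where $[m]:=\{1,\ldots,m\}$, and a perfect matching between $\{u\}\times[m]$ and $\{v\}\times[m]$ for each $(u,v)\in F^0$. It is a layered graph with $N$ proportional to $m$, and its girth is at least $g$ for the same reason.

Our lifts will be random. For a uniformly random permutation of a set of size $D$, the probability that $j$ given elements have prescribed images is at most
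\begin{equation}\label{perm}
\frac1{D(D-1)\cdots(D-j+1)}\leq(D!)^{-j/D}\leq\left(\frac3D\right)^j.
\end{equation}
In both applications, sparsity comes from the following union bound.

\begin{prp}\label{union}
There is a constant $R_0=R_0(B,\varepsilon)$ with the following property. Consider a random system, on a possibly random layered graph with fixed layers, over an alphabet of size $R\geq R_0$. Suppose that for every fixed $\sigma:U\to\Sigma$ and every integer $s\geq1$,
\begin{equation}\label{tail}
\Pr[\sigma\textrm{ satisfies at least $s$ edges}]\leq\exp(9kBN)\,R^{-(1-\eta)s}.
\end{equation}
Then the system is $\gamma$-sparse with probability at least $1/2$.
\end{prp}
\begin{proof}
For each $W\subseteq U$, extend each of the $R^{|W|}$ assignments on $W$ to $U$ in a fixed way, and apply \eqref{tail} with the least integer $s>|W|+\gamma N$. We have
$$|W|-(1-\eta)(|W|+\gamma N)\leq\eta(k+2)N-\gamma N=-\gamma N/2.$$
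The failure probability is thus at most $\bigl(2^{k+1}\exp(9kB)R^{-\gamma/2}\bigr)^N$, which is at most $1/2$ for large $R$.
\end{proof}

\section{Complexity Results}\label{complexity}

A \emph{game} consists of left variables, right variables, an alphabet, and constraints numbered $1,\ldots,m$. Each constraint is a relation between one left and one right variable. The \emph{value} of the game is the largest fraction of constraints satisfied by one assignment. Minzer and Zheng \cite[Theorem 1.3]{mz} prove the following.
\begin{quote}
\emph{For all $\eta,\delta>0$ there are arbitrarily large constants $R$ such that it is NP-hard to distinguish games with alphabet size $R$ and value at least $1-\delta$ from those of value at most $R^{-(1-\eta)}$.}
\end{quote}

\begin{prp}\label{hard}
Let $B\geq2$ and $0<\varepsilon\leq1$ be fixed. Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm computes, for every instance of $\fctp$ with capacities at most $B$, a number $Z$ with
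$$Z\leq\opt\leq(B-\varepsilon)Z.$$
This holds even if $p=0$, $q\in\{0,1\}^E$, $b\in\{1,B\}^V$, total supply equals total demand, and the degrees are bounded by a function of $B$ and $\varepsilon$.
\end{prp}
\begin{proof}
Apply the result of \cite{mz} with our $\eta$, with $\delta:=1/(hkB)$, and with $R\geq R_0$. Given a game with $m$ constraints, we define a random system on an $m$-lift of $H_0$, over the alphabet of the game.

Regard the vertex $(u,i)$ as a copy of the left variable of constraint $i$ if $u$ is in an even layer, and of its right variable otherwise. Let $f\in F^0$ have ends $u$ in an even layer and $v$ in an odd layer. Choose $\mu_f$ uniformly among the permutations of $[m]$ that preserve the left variable of every constraint, and $\nu_f$ uniformly among those that preserve the right variable. All choices are independent. For each $i\in[m]$, join $(u,\mu_f(i))$ to $(v,\nu_f(i))$ by an edge $(f,i)$. Its ends are copies of the two variables of constraint $i$, and we give it the relation of that constraint.

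Suppose that the game has value at least $1-\delta$. Give each copy the letter that an optimal assignment gives to its variable. This violates at most $\delta|F|=N/h$ edges, so $\opt\leq K$ for every outcome.

Suppose now that the game has value at most $R^{-(1-\eta)}$. We verify \eqref{tail}. Fix $\sigma:U\to\Sigma$, and let $\theta_{fi}$ be the probability that it satisfies $(f,i)$. For a fixed $f$, give each left variable the letter of a uniformly random copy in $\{u\}\times[m]$, and each right variable that of a uniformly random copy in $\{v\}\times[m]$, independently. This assignment to the game satisfies constraint $i$ with probability $\theta_{fi}$. Hence $\sum_i\theta_{fi}\leq mR^{-(1-\eta)}$, and
$$\sum_{f,i}\theta_{fi}\leq|F|R^{-(1-\eta)}.$$
Each of $\mu_f$ and $\nu_f$ is a product of independent uniform permutations, one for each variable. Fix a set $X$ of $s$ pairs $(f,i)$. By \eqref{perm}, any prescribed choice of the $2s$ ends of these edges is at most $9^s$ times as likely as it would be if the ends were chosen independently. So all edges of $X$ are satisfied with probability at most $9^s\prod_{(f,i)\in X}\theta_{fi}$. Summing over $X$, the probability in \eqref{tail} is at most
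$$\frac{(9|F|)^s}{s!}R^{-(1-\eta)s}\leq\exp(9|F|)\,R^{-(1-\eta)s}.$$
By Proposition~\ref{union} and \eqref{no}, we have $\opt>(B-\varepsilon)K$ with probability at least $1/2$.

Given an algorithm as in the statement, accept the game if $Z\leq K$. Games of the first kind are always accepted, and games of the second kind are rejected with probability at least $1/2$. Thus $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$.
\end{proof}

Proposition~\ref{hard} applies to heuristics, by dividing the cost of the solution found by $B-\varepsilon$. It also applies to every dual bound computable in polynomial time, including bounds that use the costs to generate cuts or columns. For randomized algorithms with bounded error, the same proof gives the conclusion unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Extended Formulations}\label{formulations}

\subsection{One cycle}

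A point of the single-node closure is given by a probability distribution at each node over the integral solutions of that node's constraints. The distributions at the two ends of an edge $(i,j)$ must agree on the probabilities $z_{ijl}$ that it carries $l$ units, and on the probability $y_{ij}$ that it is open. The closure is contained in the linear relaxation, so its gap is at most $B$ by Proposition~\ref{easy}.

\begin{prp}\label{cycle}
For every $B\geq2$ there is an instance with six nodes, one cycle and capacities at most $B$ for which $\opt=1$ and the single-node closure has value $1/B$.
\end{prp}
\begin{proof}
Take suppliers $1,2,3$ of supply $B$, customers $4,5$ of demand $B$, and a customer $6$ of demand 1. The edges are $14$, $24$, $25$, $34$, $35$ and $36$, and the only nonzero cost is $q_{14}=1$. The instance is feasible, and suppliers 2 and 3 cannot meet the total demand $2B+1$ alone. Hence $\opt=1$.

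Let $l$ be uniform on $\{1,\ldots,B\}$. Use the following local solutions, opening an edge exactly when it carries flow:
$$\begin{array}{ll}
\textrm{node 2:}&(x_{24},x_{25})=(B-l,\ l)\\
\textrm{node 5:}&(x_{25},x_{35})=(l,\ B-l)\\
\textrm{node 3:}&(x_{34},x_{35},x_{36})=(l-1,\ B-l,\ 1)\\
\textrm{node 4:}&(x_{14},x_{24},x_{34})=(0,\ l,\ B-l)\textrm{ if }l<B,\textrm{ and }(B,0,0)\textrm{ if }l=B.
\end{array}$$
Seen from either end, $x_{25}$ is uniform on $\{1,\ldots,B\}$, and $x_{24}$, $x_{34}$ and $x_{35}$ are uniform on $\{0,\ldots,B-1\}$. The leaves 1 and 6 take the distributions of their edges. This is a point of the closure with $y_{14}=1/B$.
\end{proof}

\subsection{General graphs}

The example above is easily repaired by one more inequality. We now show that no small formulation repairs all examples.

A \emph{relaxation of size $s$} is a set $Q\supseteq S$ that is the projection onto $(x,y)$ of a set described by linear equations together with either $s$ linear inequalities or a linear matrix inequality of order $s$. It may depend on $G$ and $b$ in any way, but not on the costs. Take finitely many inequalities valid for $Q$ and finitely many points of $S$. By the factorization theorem \cite{yann,gpt,bpz}, the matrix of their slacks has positive semidefinite rank at most $s+1$.

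A random binary string is \emph{$t$-wise uniform} if any $t$ or fewer of its coordinates are uniformly distributed. We use the following result of Pelleriti and Pokutta \cite[Main Theorem 1]{pp}, in which $c_1,c_2>0$ are absolute constants.
\begin{quote}
\emph{Let $\xi$ and $\sigma$ be uniform on finite sets, and let $\phi(\xi)$ and $\psi(\sigma)$ be $2d$-wise uniform binary strings of the same length, where $d\geq1$. Let $M_{\xi\sigma}=\Phi_\sigma(\phi(\xi))\in[0,1]$, where each $\Phi_\sigma$ is a real polynomial of degree at most $d$ in the bits. For $0<\rho<1$, obtain $\tilde\psi(\sigma)$ by flipping each bit of $\psi(\sigma)$ independently with probability $(1-\rho^2)/2$. If $\mathbb{E}\,\Phi_\sigma(\tilde\psi(\sigma))\leq-\delta<0$, then}
$$\delta\exp\bigl(c_1d(1-\rho)^{3/2}\bigr)\leq c_2\,(\mathrm{rank}_{\mathrm{psd}}M)^2.$$
\end{quote}

As in \cite{pp}, and in the earlier lower bounds for hierarchies \cite{grig,scho}, the strings come from linear equations over $\FF$. Here the equations must form a $\gamma$-sparse system on a layered graph.

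Let $w$ be a multiple of $1/\eta$, let $w':=(1-\eta)w$, and let $\Sigma:=\FF^w$. Given $w'\times w$ matrices $A_{eu}$ and $A_{ev}$ for each $e=(u,v)\in F$, define a linear map $A$ on $\Sigma^U$ by
$$(A\sigma)_e:=A_{eu}\sigma_u+A_{ev}\sigma_v.$$
A right-hand side $\omega\in(\FF^{w'})^F$ defines the system in which $\sigma$ satisfies $e$ if $(A\sigma)_e=\omega_e$.

\begin{prp}\label{linear}
There are constants $w$ and $\kappa>0$, depending only on $B$ and $\varepsilon$, such that for every $m$ one can choose an $m$-lift $H$ of $H_0$, a map $A$ and a right-hand side $\omega$ with the following properties:
\begin{itemize}
\item[(i)] any set of at most $\kappa m$ rows of $A$ is linearly independent;
\item[(ii)] the system with right-hand side $\omega$ is $\gamma$-sparse.
\end{itemize}
\end{prp}
\begin{proof}
Let $n_0:=|U^0|$. Choose $\kappa>0$ with $27n_0\kappa^{\eta/2}\leq1/4$, and choose $w$ with $2^w\geq R_0$ and $2^{\eta w/2}\geq96B^2$.

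We first find a lift in which every set of $j\leq\kappa m$ edges covers at least $(1-\eta/2)j$ vertices. Choose the matchings uniformly and independently. Let $1\leq i<(1-\eta/2)j$. By \eqref{perm}, the probability that some $i$ vertices span $j$ edges is at most
$$\binom{n_0m}{i}\binom{i^2}{j}\left(\frac3m\right)^j
\leq\left(\frac{3n_0m}i\right)^i\left(\frac{9i}m\right)^j
\leq(27n_0)^j\left(\frac im\right)^{j-i}\leq4^{-j}.$$
The sum over $i$ and $j$ is at most $\sum_jj4^{-j}<1$, so such a lift exists. Fix it.

Next choose all matrices $A_{eu}$ uniformly and independently. For a connected set $X\subseteq F$ with $1\leq|X|\leq\kappa m$, let $\mathcal E_X$ be the event that $\lambda^\top A=0$ for some $\lambda=(\lambda_e)_{e\in F}$ whose nonzero blocks are exactly those in $X$. For a fixed such $\lambda$, the vectors $\sum_{e\ni u}\lambda_e^\top A_{eu}$ at the vertices $u$ covered by $X$ are independent and uniform in $\FF^w$. Thus
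$$\Pr[\mathcal E_X]\leq2^{w'|X|}\,2^{-w(1-\eta/2)|X|}=2^{-\eta w|X|/2}\leq(96B^2)^{-|X|}.$$
The event $\mathcal E_X$ depends only on the matrices of the edges in $X$.

We apply the general Lov\'asz local lemma \cite[Lemma 5.1.1]{as} with weights $\tau_X:=(8B)^{-2|X|}$. The line graph of $H$ has maximum degree less than $4B$. By traversing a spanning tree, we see that a given edge $e$ lies in at most $(4B)^{2j}$ connected sets of size $j$. So $\sum_{X\ni e}\tau_X\leq\sum_{j\geq1}4^{-j}=1/3$, and
$$\tau_X\prod_{X':\ X'\cap X\neq\emptyset}(1-\tau_{X'})\geq\tau_X\left(\frac23\right)^{|X|}=(96B^2)^{-|X|}\geq\Pr[\mathcal E_X].$$
Hence some choice of $A$ avoids all the events. Fix it. If $\lambda^\top A=0$, the same is true of the restriction of $\lambda$ to any connected component of its support. This proves (i).

Finally choose $\omega$ uniformly. With $R=2^w$, a fixed assignment satisfies each edge independently with probability $2^{-w'}=R^{-(1-\eta)}$. It satisfies at least $s$ edges with probability at most $2^{|F|}R^{-(1-\eta)s}$. So \eqref{tail} holds, and Proposition~\ref{union} gives an $\omega$ satisfying (ii).
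\end{proof}

\begin{prp}\label{size}
Let $B\geq2$ and $0<\varepsilon\leq1$ be fixed. There are a constant $c>0$ and bipartite graphs of bounded degree, with an arbitrarily large number $n$ of nodes and capacities in $\{1,B\}$, for which the following holds. Every relaxation $Q$ such that
\begin{equation}\label{gap}
\min_{(x,y)\in S}q^\top y\leq(B-\varepsilon)\inf_{(x,y)\in Q}q^\top y\quad\textrm{for all }q\in\{0,1\}^E
\end{equation}
has size at least $2^{cn}$.
\end{prp}
\begin{proof}
Let $m$ be so large that $d:=\lfloor\kappa m/2\rfloor\geq w'$. Take $H$, $A$ and $\omega$ from Proposition~\ref{linear}, and build $G$ and $b$ from $H$ and $\Sigma$. Then $n=\Theta(m)$. Let $Q$ be a relaxation of size $s$ satisfying \eqref{gap}.

For $\xi,\sigma\in\Sigma^U$, set $\phi(\xi):=\omega+A\xi$ and $\psi(\sigma):=A\sigma$. By (i), both strings are $2d$-wise uniform. The system with right-hand side $\phi(\xi)$ is obtained from the one in (ii) by translating the alphabet at each vertex $u$ by $\xi_u$, so it is $\gamma$-sparse. Let $q^\xi$ be its cost vector. By \eqref{no} and \eqref{gap}, the inequality $(q^\xi)^\top y\geq K$ is valid for $Q$.

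For a string $\zeta\in(\FF^{w'})^F$, define
$$\Phi_\sigma(\zeta):=\frac{\bigl|\{e\in F:\ \zeta_e\neq(A\sigma)_e\}\bigr|-N/h}{|F|}.$$
This is a sum of functions of $w'$ bits each, and so a polynomial of degree at most $d$. Let $M_{\xi\sigma}:=\Phi_\sigma(\phi(\xi))$. By \eqref{honest},
$$(q^\xi)^\top y^\sigma-K=(k+1)|F|\,M_{\xi\sigma}.$$
Thus $M$ is a positive multiple of a matrix of slacks. Its entries lie in $[0,1]$, and $\mathrm{rank}_{\mathrm{psd}}M\leq s+1$.

Let $\delta:=1/(2hkB)$, and choose a constant $\rho\in(0,1)$ with $w'(1-\rho^2)/2\leq\delta$. Each block of $\tilde\psi(\sigma)$ differs from that of $A\sigma$ with probability at most $\delta$. Since $N/(h|F|)=2\delta$, we get $\mathbb{E}\,\Phi_\sigma(\tilde\psi(\sigma))\leq-\delta$. The result of \cite{pp} now gives
$$c_2(s+1)^2\geq\delta\exp\bigl(c_1d(1-\rho)^{3/2}\bigr).$$
As $\delta$ and $\rho$ are constants and $d=\Theta(n)$, the statement follows for all large $m$.
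\end{proof}

The order of the exponent is optimal. The set $\conv(S)$ is the convex hull of at most $2^{|E|}$ transportation polytopes, one for each $y$. On graphs of bounded degree it therefore has an exact linear formulation of size $2^{O(n)}$ \cite{balas}.

Propositions~\ref{hard} and~\ref{size} also hold for complete bipartite graphs in place of graphs of bounded degree, if a third value of the fixed cost is allowed. Adding every missing edge with fixed cost $|E|+1$ does not change $\opt$ in our instances. Moreover, setting the new variables to zero turns a relaxation for the complete graph into one for $G$, with the same size and a bound at least as large.

\end{document}
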